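# Robust Stochastic Optimization: Learning the Tails of a Fixed Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how slowly the empirical robust objective can converge when the data distribution does not change with the sample size. We consider bounded, convex, Lipschitz losses on a compact convex subset of $\mathbb R^d$, and Cressie–Read divergences of order $1<k<2$, whose minimax rate is $n^{-1/k_*}$ with $k_*=k/(k-1)$. For a nonincreasing positive sequence $h_n$, some single problem has expected uniform error at least of order $h_nn^{-1/k_*}$ for all $n$ if and only if $\sum_n h_n^{(d+1)/2}/n<\infty$. Thus every problem beats the minimax rate, but the gain can be held to $(\log n)^{-p}$ exactly when $p>2/(d+1)$. Hinge losses attain the lower bound. For any other estimator of the objective, some distribution forces the same bound on half of the sample sizes, in logarithmic density. The optimal value behaves differently. For the same losses and every differentiable superlinear divergence, it converges at rate $n^{-1/2}$, with a constant that depends on the problem.

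## 1. Introduction

A model that must withstand distribution shift has to account for inputs that are rare at training time, and a finite sample may contain none of them. Minimax theory prices this difficulty by hiding an event of probability about $1/n$ from a sample of size $n$. The hard distribution is then different for each $n$, whereas someone who collects more data keeps facing the same distribution. In this paper, we ask how much of the minimax difficulty one distribution can sustain.

We study the robust problem

$$
\operatorname*{minimize}_{x\in\mathcal X}\ R(x):=\sup_{P\ll P_0}\big\{\mathbb E_P[\ell(x;\xi)]:D_f(P\|P_0)\le\rho\big\},\tag{1}
$$

where $\rho>0$ and $D_f(P\|P_0)=\int f(dP/dP_0)\,dP_0$. Throughout, $\mathcal X$ is a compact convex subset of the Euclidean unit ball of $\mathbb R^d$. The loss takes values in $[0,1]$, is measurable in $\xi$, and is convex and 1-Lipschitz in $x$. A *problem* is a triple $(\mathcal X,\ell,P_0)$ with these properties. Replacing $P_0$ by the empirical distribution $\widehat P_n$ of $n$ independent draws defines $R_n$, and we write

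$$
\Delta_n=\sup_{x\in\mathcal X}|R_n(x)-R(x)|,\qquad V=\min_{\mathcal X}R,\qquad V_n=\min_{\mathcal X}R_n .
$$

Except in Section 5, $f$ is the Cressie–Read function $f_k(t)=(t^k-kt+k-1)/(k(k-1))$ with $1<k<2$, and $q=k_*>2$.

Duchi & Namkoong (2016) bound the error of $R_n$ at rate $n^{-1/q}$, make the bound uniform in $x$ by covering, and conjecture that the rate cannot be improved. We find exactly how far it can be improved on a fixed problem. Theorem 1 shows that every problem satisfies

$$
\sum_{n\ge1}\frac1n\Big(n^{1/q}\,\mathbb E\Delta_n\Big)^{(d+1)/2}\le C(k,\rho,d).
$$

Theorem 2 shows that this is the only obstruction: for every nonincreasing $h_n$ with $\sum_n h_n^{(d+1)/2}/n<\infty$, one distribution has error at least of order $h_nn^{-1/q}$ at every $n$. Theorem 3 shows that $V_n$ nevertheless converges at rate $n^{-1/2}$ on every fixed problem, with no uniqueness, smoothness or nondegeneracy condition on the solution.

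The closest earlier work is Duchi & Namkoong (2021), who confirm the conjecture in the minimax sense. Li (2026) treats general divergences, and Aigner-Horev et al. (2026) treat VC classes. The lower bounds in this line of work let the distribution vary with the sample size or accuracy. For a fixed distribution, $\sqrt n$ limit theorems are known under regularity conditions (Dentcheva et al., 2017; Duchi & Namkoong, 2021) and for vanishing radii (Blanchet & Shapiro, 2023). Rates on a fixed distribution have also been studied for classification (Antos & Lugosi, 1998; Bousquet et al., 2021; Hanneke & Moran, 2026) and for non-robust convex optimization, where Hinder & Jiang (2026) obtain an $o(n^{-1/2})$ rate. Our question is which error sequences one robust problem can produce, and the answer comes from counting caps of convex bodies.

## 2. Convex Reformulation

We first reduce $\Delta_n$ to a comparison of two samples. Let $\|\cdot\|_q$ and $\|\cdot\|_{q,n}$ be the norms of $L^q(P_0)$ and $L^q(\widehat P_n)$. For vectors, $|\cdot|_p$ is the $\ell_p$ norm and $|\cdot|=|\cdot|_2$. Until Section 5, $C$ denotes a constant depending only on $(k,\rho,d)$, whose value may change between occurrences.

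Put $c=(1+k(k-1)\rho)^{1/k}>1$. The constraint in (1) says that $L=dP/dP_0$ has $\|L\|_k\le c$, and duality gives (Duchi & Namkoong, 2021, Lemma 1)

$$
R(x)=\inf_{\eta\in\mathbb R}\big\{\eta+c\,\|(\ell(x;\cdot)-\eta)_+\|_q\big\}.\tag{2}
$$

The same formula holds for $R_n$. The expression in braces exceeds $1$ outside $[-1/(c-1),1]$, so the infimum is attained in that interval. Define

$$
T=\Big\{t=(x,\eta):x\in\mathcal X,\ -\tfrac1{c-1}\le\eta\le R(x)\Big\},\qquad u_t=(\ell(x;\cdot)-\eta)_+ .
$$

By (2),

$$
0\le R(x)-\eta\le c\|u_t\|_q\qquad\text{for }t\in T.\tag{3}
$$

Let $\|\cdot\|'_{q,n}$ be the empirical norm on the next $n$ draws $\xi_{n+1},\dots,\xi_{2n}$, and set $D_n=\sup_{t\in T}\big|\|u_t\|_{q,n}-\|u_t\|'_{q,n}\big|$.

**Lemma 1.** $\mathbb E\Delta_n\le c\sum_{s\ge0}\mathbb ED_{2^sn}$.

**Proof** If $R_n(x)\ge R(x)$, take the population minimizer $\eta$ in (2). Otherwise take the empirical minimizer. In both cases $\eta\le R(x)$, so $\Delta_n\le c\sup_{t\in T}|\|u_t\|_{q,n}-\|u_t\|_q|$. The pooled norm $\|u_t\|_{q,2m}$ lies between the norms on its two halves, so it is within $D_m$ of $\|u_t\|_{q,m}$. By the law of large numbers and Lipschitz continuity in $t$, almost surely $\|u_t\|_{q,m}\to\|u_t\|_q$ for all $t$. Now telescope along $m=2^sn$. $\square$

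We will use Dudley's inequality (Boucheron et al., 2013, Chapter 13). If a centered process $Z$ has sub-Gaussian increments for a metric with covering numbers $\mathcal N(h)$, then $\mathbb E\sup_u|Z(u)-Z(u_0)|$ is at most a universal constant times $\int_0^\infty\sqrt{\log\mathcal N(h)}\,dh$. A standard consequence is that, for functions $g_t$ that are uniformly bounded and uniformly Lipschitz in a bounded finite-dimensional parameter,

$$
\mathbb E\sup_t\big|\mathbb E_{\widehat P_n}g_t-\mathbb E_{P_0}g_t\big|=O(n^{-1/2}).\tag{4}
$$

## 3. Convergence of the Empirical Objective

Set $\gamma=(d+1)/2$. An error of size $hn^{-1/q}$ arises when a rare observation raises the loss to $R(x)+h$ at a point $x$ where the common observations stay below $R(x)$. We show that each such event uses up an amount of order $h^\gamma$ from a finite budget, which all sample sizes share.

Let $\mathcal G$ be the set of convex 1-Lipschitz functions $G$ on $\mathcal X$ with $R\le G\le1$. It contains $R$. Define

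$$
M_G(z)=\min_{y\in\mathcal X}\Big\{G(y)+\tfrac12|z-y|^2\Big\},\qquad
\Phi(G)=\int_{|z|\le3}\sqrt{M_G(z)-M_R(z)}\,dz .
$$

The potential $\Phi$ is nondecreasing and concave on $\mathcal G$, because $M_G(z)$ is a minimum of increasing affine functions of $G$. Also $\Phi(R)=0$ and $0\le\Phi\le C$. The next proof indexes caps by a point plus a slope, an idea from polytope approximation (Dudley, 1974; Bronshtein & Ivanov, 1975).

**Lemma 2.** Let $G\le G'$ belong to $\mathcal G$, and let $h>0$. If $G(x)\le R(x)+h/2$ and $G'(x)\ge R(x)+h$ at some $x\in\mathcal X$, then $\Phi(G')-\Phi(G)\ge h^\gamma/C$.

**Proof** Necessarily $h\le1$. Take subgradients $p$ of $R$ and $p'$ of $G'$ at $x$, both of norm at most one. These exist because a convex 1-Lipschitz function on $\mathcal X$ has such an extension to $\mathbb R^d$. Consider the points

$$
z=x+p+\tau(p'-p)+e,\qquad \tfrac34\le\tau\le1,\quad |e|\le\tfrac12\sqrt h .
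$$

They satisfy $|z|\le3$. With $\lambda=|p'-p|+\sqrt h$, they fill a tube of volume at least $\lambda h^{(d-1)/2}/C$.

Fix such a $z$ and put $m=R(x)+\frac12|z-x|^2$. Since $G'\ge\tau G'+(1-\tau)R$, the two subgradient inequalities give, for $y\in\mathcal X$,

$$
G'(y)+\tfrac12|z-y|^2\ge m+\tau h-\langle e,y-x\rangle+\tfrac12|y-x|^2\ge m+\tfrac58h .
$$

Similarly,

$$
R(y)+\tfrac12|z-y|^2\ge m-\langle\tau(p'-p)+e,\,y-x\rangle+\tfrac12|y-x|^2\ge m-\tfrac12\lambda^2 .
$$

Taking $y=x$ gives $M_G(z)\le m+h/2$ and $M_R(z)\le m$. Hence $A=m-M_R(z)$ lies in $[0,\lambda^2/2]$. Passing from $G$ to $G'$ raises the integrand at $z$ by at least

$$
\sqrt{A+5h/8}-\sqrt{A+h/2}\ge\frac h{20\lambda}.
$$

The integrand decreases nowhere, so integrating over the tube proves the claim. $\square$

We now measure how much of the budget a sample of size $N$ uses. For $I\subset[N]=\{1,\dots,N\}$, let

$$
G_I=\max\Big\{R,\ \max_{i\in I}\ell(\cdot;\xi_i)\Big\}\in\mathcal G,\qquad \varphi(m)=\mathbb E\,\Phi(G_{[m]}),
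$$

with $G_\varnothing=R$. The sequence $\varphi$ is nondecreasing and bounded by $C$. For $r\ge1$, let $\bar G_r\in\mathcal G$ be the average of $G_I$ over all $I\subset[N]$ of size $\lfloor N2^{-r}\rfloor$. Put $B_r=\Phi(G_{[N]})-\Phi(\bar G_r)\ge0$. By concavity of $\Phi$,

$$
\mathbb EB_r\le\varphi(N)-\varphi(\lfloor N2^{-r}\rfloor).\tag{5}
$$

Set $\theta=\frac12-\frac1q>0$ and define $\beta>0$ by $\beta q/(\gamma+\beta q)=\theta$. The bounded random variable

$$
H_N=\Big(\sum_{r\ge1}2^{-\beta r}B_r\Big)^{1/\gamma}
$$

controls both the height and the entropy of the excess-loss vectors

$$
w_x=\big((\ell(x;\xi_i)-R(x))_+\big)_{i\le N}\in\mathbb R^N .
$$

**Lemma 3.**

(a) $\mathbb EH_N^\gamma\to0$, and $\sum_{n\ge1}\frac1n\mathbb EH_{an}^\gamma\le C$ for every integer $a\ge1$.

(b) $|w_x|_\infty\le C|w_x|_q^\theta H_N^{1-\theta}$ for every $x\in\mathcal X$.

(c) Let $\sigma\ge H_N$ and $0<h\le\sigma$. A family of vectors $w_x$ with $|w_x|_q\le\sigma$ and pairwise $\ell_\infty$ distances greater than $2h$ has at most $(2\sigma/h)^C$ members.

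**Proof** (a) The limit follows from (5), the convergence of $\varphi$, and dominated convergence. The increment $\varphi(m)-\varphi(m-1)$ contributes to $\varphi(an)-\varphi(\lfloor an2^{-r}\rfloor)$ only if $m/a\le n<2^rm/a$. The sum of $1/n$ over this range is at most $r$. So the series is at most $\sup\varphi\cdot\sum_r r2^{-\beta r}\le C$.

(b) We have $G_I(x)-R(x)\le(\sum_{i\in I}w_x(i)^q)^{1/q}$. Jensen's inequality then gives $\bar G_r(x)\le R(x)+2^{-r/q}|w_x|_q$. Given $0<h\le\sigma$, let $r$ be the least integer with $2^{-r/q}\sigma\le h/2$. Then $r\ge1$ and $2^r\le2(2\sigma/h)^q$, so

$$
\bar G_r(x)\le R(x)+h/2\ \text{ whenever }|w_x|_q\le\sigma,\qquad B_r\le C(\sigma/h)^{\beta q}H_N^\gamma .\tag{6}
$$

For $w_x\ne0$, take $\sigma=|w_x|_q$ and $h=|w_x|_\infty$. Lemma 2, applied to $\bar G_r\le G_{[N]}$, gives $h^\gamma\le C(\sigma/h)^{\beta q}H_N^\gamma$. This rearranges to (b).

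(c) Let $x_1,\dots,x_m$ index the family, and put $v_j=(w_{x_j}-h)_+$ coordinatewise. These vectors have pairwise $\ell_\infty$ distances greater than $h$, and $|v_j|_1\le\sigma^q/h^{q-1}$. Order them by nonincreasing Euclidean norm, so that only $v_m$ can vanish. For $i>j$,

$$
\langle v_j,v_j-v_i\rangle=\tfrac12\big(|v_j|^2-|v_i|^2+|v_j-v_i|^2\big)\ge h^2/2 .
$$

For $j<m$, the probability vector $\pi_j=v_j/|v_j|_1$ therefore satisfies

$$
\langle\pi_j,v_j-v_i\rangle\ge h':=\tfrac h2(h/\sigma)^q\qquad(i>j).
$$

Define the convex 1-Lipschitz function

$$
g_j(x)=\sum_{l\le N}\pi_j(l)\,\ell(x;\xi_l)-h-\langle\pi_j,v_j\rangle+h' .
$$

Since $h'\le h$, we have $g_j\le G_{[N]}$. For all $i$ and $l$, we have $\ell(x_i;\xi_l)\le R(x_i)+h+v_i(l)$, with equality when $v_i(l)>0$. Consequently,

$$
g_j(x_j)=R(x_j)+h',\qquad g_j(x_i)\le R(x_i)\quad(i>j).
$$

Choose $r$ as in (6) for the pair $(\sigma,h')$. For $0\le j<m$, let $F_j=\max\{\bar G_r,g_1,\dots,g_j\}$. These functions belong to $\mathcal G$ and lie below $G_{[N]}$. For $1\le j<m$, they satisfy $F_{j-1}(x_j)\le R(x_j)+h'/2$ and $F_j(x_j)\ge R(x_j)+h'$. Applying Lemma 2 at each step gives

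$$
(m-1)(h')^\gamma\le CB_r\le C(\sigma/h')^{\beta q}\sigma^\gamma .
$$

The claim follows because $\sigma/h'=2(\sigma/h)^{q+1}$. $\square$

The bound in (c) depends only on the ratio $\sigma/h$, which is why no logarithmic factor is lost below. We now chain $q$-th powers through their $\ell_\infty$ entropy, in the spirit of Guédon & Rudelson (2007).

**Theorem 1.** Let $1<k<2$. Every problem satisfies $n^{1/q}\mathbb E\Delta_n\to0$ and

$$
\sum_{n\ge1}\frac1n\Big(n^{1/q}\,\mathbb E\Delta_n\Big)^{(d+1)/2}\le C(k,\rho,d).
$$

**Proof** Put $\alpha=\theta/q$. We first show that

$$
\mathbb ED_n\le Cn^{-1/q}\big(\mathbb EH_{2n}+n^{-\alpha/2}\big).\tag{7}
$$

We use the elementary inequality $|y-y'|\le|y^q-(y')^q|/\max\{y,y'\}^{q-1}$ for $y,y'\ge0$ not both zero.

First consider the indices $t$ with $\|u_t\|_q>n^{-\alpha}$. Compare each empirical norm with $\|u_t\|_q$ and apply (4) to $u_t^q$. These indices contribute at most $Cn^{-1/2+\alpha(q-1)}=Cn^{-1/q-\alpha}$ to $\mathbb ED_n$.

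Let $T_1$ be the set of remaining indices. Condition on $\xi_1,\dots,\xi_{2n}$ and identify $u_t$ with its vector of values in $\mathbb R^{2n}$. By (3), coordinatewise,

$$
w_x\le u_t\le w_x+cn^{-\alpha}\qquad(t\in T_1).\tag{8}
$$

Put $K=H_{2n}+n^{-\alpha/2}$. For $\sigma=2^rK$ with $r\ge1$, define

$$
U_r=\{0\}\cup\{u_t:t\in T_1,\ |u_t|_q\le\sigma\}.
$$

By (8) and Lemma 3(b), every $u\in U_r$ has $|u|_\infty\le b:=\min\{\sigma,C\sigma^\theta K^{1-\theta}\}$, where we may assume $b\ge K$.

For $0<h\le\sigma$, the $\ell_\infty$ covering number of $U_r$ at radius $h$ is at most $(2\sigma/h)^C$. When $h\ge2cn^{-\alpha}$, this follows from (8) and Lemma 3(c). When $h<2cn^{-\alpha}$, Lipschitz continuity in $t$ gives the bound $(C/h)^{d+1}$. This suffices because then $h\le2c\sigma^2$, so $1/h\le2c(\sigma/h)^2$.

Take independent uniform signs $\varepsilon_i$, and exchange $\xi_i$ with $\xi_{n+i}$ when $\varepsilon_i=-1$. This preserves the joint law of the sample. Let $y,y'$ be the $\ell_q$ norms of a nonzero $u$ on the two resulting halves. Then $y^q+(y')^q=|u|_q^q$ and

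$$
y^q-(y')^q=Z(u):=\sum_{i\le n}\varepsilon_i(u_i^q-u_{n+i}^q).
$$

Thus $|y-y'|\le\min\{|u|_q,\ C|Z(u)|/|u|_q^{q-1}\}$. Splitting dyadically according to $|u|_q$ gives

$$
\sup_{t\in T_1}|y-y'|\le K+C\sum_{r\ge1}(2^rK)^{1-q}\sup_{u\in U_r}|Z(u)| .\tag{9}
$$

For $u,u'\in U_r$,

$$
\sum_i\big(u_i^q-(u_i')^q\big)^2\le q^2|u-u'|_\infty^2\sum_i\max\{u_i,u'_i\}^{2q-2}\le C\sigma^qb^{q-2}|u-u'|_\infty^2 .
$$

Dudley's inequality therefore yields

$$
\mathbb E_\varepsilon\sup_{U_r}|Z|\le C\sigma^{q/2}b^{q/2-1}\int_0^b\sqrt{\log(2\sigma/h)}\,dh\le C\sqrt r\,(\sigma b)^{q/2}.
$$

The $r$-th term of (9) then has conditional expectation at most

$$
CK\sqrt r\;2^{r(1-q/2+\theta q/2)}=CK\sqrt r\;2^{-r(q-2)/4}.
$$

These terms sum to at most $CK$, because $q>2$. Multiplying by the normalization $n^{-1/q}$ proves (7).

By Lemma 1 and (7),

$$
n^{1/q}\,\mathbb E\Delta_n\le Cn^{-\alpha/2}+C\sum_{s\ge0}2^{-s/q}\,\mathbb EH_{2^{s+1}n}.
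$$

Since $\gamma\ge1$, we have $(\mathbb EH_N)^\gamma\le\mathbb EH_N^\gamma$. The series bound now follows from Lemma 3(a) and Minkowski's inequality in $\ell_\gamma$ with weights $1/n$. The limit follows by dominated convergence. $\square$

In particular, for each $h>0$, the sample sizes with $\mathbb E\Delta_n\ge hn^{-1/q}$ have $\sum1/n\le Ch^{-(d+1)/2}$. A problem can be minimax-hard only on a bounded total length of the $\log n$ axis. The theorem also bounds the excess risk of every minimizer of $R_n$, since that excess is at most $2\Delta_n$.

## 4. Hard Distributions

In this section, we show that the budget can be spent in full. Let $\mathcal X$ be the unit ball and take

$$
\ell(x;(a,b))=(\langle a,x\rangle-b)_+,\qquad |a|=1,\quad\tfrac12\le b\le1 .\tag{10}
$$

This is the hinge loss with a fixed intercept coefficient. We cut a sequence of caps from the ball, in concentric layers, so that the tip of each cap survives all earlier cuts.

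**Lemma 4.** Let $(\tilde h_j)$ be positive and nonincreasing, with $\sum_j\tilde h_j^\gamma<\infty$. There are $\epsilon_0>0$, numbers $s_j\ge\epsilon_0\tilde h_j$, points $x_j\in\mathcal X$, and pairs $\zeta_j=(a_j,b_j)$ as in (10), such that

$$
\ell(x_j;\zeta_i)=0\ \ (i<j),\qquad \ell(x_j;\zeta_j)=s_j,\qquad \ell(x_j;\zeta_i)\le(i-j+1)s_j\ \ (i>j).
$$

**Proof** Round $\epsilon_0\tilde h_j$ up to a power of two to obtain $s_j$. For $0<s\le1/2$, a packing of the sphere provides $m(s)\ge s^{-(d-1)/2}/C$ unit vectors with pairwise inner products at most $1-2s$.

Group consecutive indices sharing a value $s$ into layers of $m(s)$ indices, leaving at most one incomplete layer for each value. Assign distinct packing vectors $a_j$ within each layer, and call $s$ the thickness of that layer. The total thickness is at most

$$
2s_1+\sum_j\frac{s_j}{m(s_j)}\le2s_1+C\sum_js_j^\gamma,
$$

which is at most $1/2$ if $\epsilon_0$ is small enough.

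Let $r_j$ be one minus the total thickness of the layers before that of $j$. Put $x_j=r_ja_j$ and $b_j=r_j-s_j\ge1/2$, so that $\ell(x_j;\zeta_j)=s_j$. There are three remaining cases:

- If $i<j$ share a layer, then $\langle a_i,x_j\rangle\le r_j(1-2s_j)\le b_i$.
- If $i$ lies in an earlier layer, then $\langle a_i,x_j\rangle\le r_j\le b_i$.
- If $i>j$, then $\langle a_i,x_j\rangle-b_i\le r_j-r_i+s_i\le(i-j+1)s_j$. $\square$

We now hide one cap at each scale of $n$. At a single scale, this is the rare-event argument of Duchi & Namkoong (2021). To handle arbitrary estimators, we randomize all scales at once, as in Antos & Lugosi (1998). The logarithmic density of $S\subset\mathbb N$ is $\lim_N(\log N)^{-1}\sum_{n\in S,\,n\le N}1/n$.

**Theorem 2.** Let $1<k<2$, and let $(h_n)$ be positive and nonincreasing with $\sum_nh_n^{(d+1)/2}/n<\infty$. For the hinge loss (10) on the unit ball of $\mathbb R^d$, there is $\epsilon>0$ with the following properties.

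(a) There is one distribution such that, for every $n\ge1$, with probability at least $1/2$ some minimizer $\hat x$ of $R_n$ satisfies

$$
\Delta_n\ge R(\hat x)-V\ge\epsilon h_nn^{-1/q}.
$$

(b) For every sequence of estimators $\widetilde R_n$ of the function $R$, there are one distribution and a set $S$ of logarithmic density $1/2$ such that

$$
\mathbb P\Big(\sup_x|\widetilde R_n(x)-R(x)|\ge\epsilon h_nn^{-1/q}\Big)\ge\tfrac14\qquad\text{for all }n\in S .
$$

**Proof** Put $\kappa=\min\{1,c-1\}$. Choose an integer $\Lambda\ge2$ with

$$
c\Big(\sum_{r\ge1}(r+1)^q\Lambda^{-r}\Big)^{1/q}\le\kappa/2 .
$$

By Cauchy condensation, Lemma 4 applies to $\tilde h_j=h_{\Lambda^{j-1}}$.

Let $J=j$ with probability $p_j=\Lambda^{-j}/4$ for $j\ge1$, and let $J=0$ otherwise. For $\omega\in\{0,1\}^{\mathbb N}$, define $P_\omega$ by setting $\xi=\zeta_J$ if $J\ge1$ and $\omega_J=1$, and $\xi=(a_1,1)$ otherwise. The latter observation has zero loss everywhere. All losses vanish at the origin, so $V=V_n=0$.

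Put $\delta_j=\kappa s_jp_j^{1/q}/4$. We claim that

$$
R(x_j)\ge4\delta_j\ \text{ if }\omega_j=1,\qquad R(x_j)\le2\delta_j\ \text{ if }\omega_j=0 .\tag{11}
$$

For the first bound, use the likelihood ratio

$$
L=1-\kappa p_j^{1/q}+\kappa p_j^{-1/k}\mathbf 1\{\xi=\zeta_j\}.
$$

It is nonnegative, has mean one, and has $\|L\|_k\le1+\kappa\le c$. For the second bound, take $\eta=0$ in (2), and apply Lemma 4 and the choice of $\Lambda$.

Say that $n$ is in stage $j$ if $\Lambda^{j-1}\le n<\Lambda^j$. For such $n$, we have $\delta_j\ge\epsilon h_nn^{-1/q}$, where $\epsilon=\kappa\epsilon_0(4\Lambda)^{-1/q}/4$. Let $E_n$ be the event that all $n$ draws have $J<j$. Since $\sum_{i\ge j}p_i\le\Lambda^{-j}/2$, a union bound gives $\mathbb P(E_n)\ge1/2$.

For (a), take $\omega\equiv1$. On $E_n$, all sampled losses vanish at $x_j$. Thus $x_j$ minimizes $R_n$, with $R_n(x_j)=0$, while $R(x_j)\ge4\delta_j$.

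For (b), the law of the sample given $E_n$ depends only on $\omega_1,\dots,\omega_{j-1}$. The same is therefore true of $\pi_n=\mathbb P(\widetilde R_n(x_j)\ge3\delta_j\mid E_n)$. Put $n$ in $S$ if either $\pi_n\ge1/2$ and $\omega_j=0$, or $\pi_n<1/2$ and $\omega_j=1$. By (11), for $n\in S$ the error at $x_j$ is at least $\delta_j$ with probability at least $1/4$.

Finally, let the $\omega_j$ be independent fair bits. The variables

$$
Y_j=\sum_{n\text{ in stage }j}\frac{\mathbf 1\{n\in S\}-1/2}{n}
$$

are bounded martingale differences. Hence $\sum_{i\le j}Y_i=o(j)$ almost surely, and $S$ has logarithmic density $1/2$ for almost every $\omega$. $\square$

Theorems 1 and 2 together give an exact criterion. For $1<k<2$ and positive nonincreasing $(h_n)$,

$$
\text{some problem in dimension }d\text{ has }\ \inf_n\frac{\mathbb E\Delta_n}{h_nn^{-1/q}}>0
\quad\Longleftrightarrow\quad
\sum_n\frac{h_n^{(d+1)/2}}n<\infty .
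$$

For example, a lower bound of order $n^{-1/q}(\log n)^{-p}$ for all $n\ge2$ is possible exactly when $p>2/(d+1)$.

## 5. Convergence of the Optimal Value

We now turn to $V_n$ and allow more general divergences. Let $f:[0,\infty)\to\mathbb R$ be continuous and convex, and differentiable on $(0,\infty)$, with $f(1)=0$ and $f(t)/t\to\infty$. This includes every $f_k$ with $k>1$. It also includes the Kullback–Leibler divergence, whose minimax estimation rate is only logarithmic (Li, 2026). Write

$$
\mathcal L=\{L\ge0:\mathbb EL=1,\ \mathbb Ef(L)\le\rho\},
$$

with expectations under $P_0$.

Slow rates come from large likelihood ratios on rare events. The next lemma shows that these are never needed to certify the optimal value. Its proof uses the classical form of minimum-divergence densities under moment constraints (Csiszár, 1975; Borwein & Lewis, 1991).

**Lemma 5.** For every problem, there is a bounded $L^\star\in\mathcal L$ with $\mathbb E[L^\star\ell(x;\xi)]\ge V$ for all $x\in\mathcal X$.

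**Proof** The set $\mathcal L$ is convex, closed and uniformly integrable, and so is weakly compact in $L^1$. Sion's minimax theorem gives $L\in\mathcal L$ with $\min_x\mathbb E[L\ell(x;\xi)]=V$. Any minimizer $x^\star$ of $R$ attains this minimum.

Extend each loss to $\mathbb R^d$ by $\inf_{y\in\mathcal X}\{\ell(y;\xi)+|x-y|\}$. For finite, integrable convex integrands, every subgradient of the expectation is the expectation of a measurable selection of subgradients (Shapiro et al., 2009, Theorem 7.47). Optimality of $x^\star$ therefore gives $g(\xi)\in\partial\ell(x^\star;\xi)$ on $\{L>0\}$, with $|g|\le1$, such that

$$
\langle\mathbb E[Lg],x-x^\star\rangle\ge0\qquad(x\in\mathcal X).
$$

Set $g=0$ elsewhere, and define the bounded vector $W=(1,\ell(x^\star;\xi),g)\in\mathbb R^{d+2}$.

Consider the elements $L'\in\mathcal L$ that vanish on $\{L=0\}$ and satisfy $\mathbb E[L'W]=\mathbb E[LW]$. By weak compactness and lower semicontinuity, one of them, $L^\star$, minimizes $\mathbb Ef(L')$. The subgradient inequality gives

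$$
\mathbb E[L^\star\ell(x;\xi)]\ge V+\langle\mathbb E[Lg],x-x^\star\rangle\ge V .
$$

It remains to show that $L^\star$ is bounded. Let $A_m=\{1/m\le L^\star\le m\}$. If $v$ is bounded, is supported on $A_m$, and has $\mathbb E[vW]=0$, then perturbing $L^\star$ along $\pm v$ shows that $\mathbb E[vf'(L^\star)]=0$. Take $v$ to be the residual of $f'(L^\star)\mathbf 1_{A_m}$ after $L^2$ projection onto the span of the coordinates of $W\mathbf 1_{A_m}$. Then $\mathbb Ev^2=0$. Hence the affine subspaces

$$
\Theta_m=\{\vartheta\in\mathbb R^{d+2}:f'(L^\star)=\langle\vartheta,W\rangle\text{ a.s. on }A_m\}
$$

are nonempty. They decrease with $m$, so they are eventually constant, and one $\vartheta$ works on all of $\{L^\star>0\}$. Since $W$ is bounded and $f'(t)\to\infty$, the ratio $L^\star$ is bounded. $\square$

**Theorem 3.** For every $f$ as above and every problem, there is a finite constant $C_0$, depending on the problem, $f$ and $\rho$, such that $\mathbb E|V_n-V|\le C_0n^{-1/2}$ for all $n$.

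**Proof** Let $L^\star\le B$ be given by Lemma 5, and put $\mu=\mathbb E_{\widehat P_n}L^\star$. Convexity gives $f(t)-f(0)\le tf'(t)\le f(2t)-f(t)$, so $tf'(t)$ is bounded on $(0,2B]$. On the event $|\mu-1|\le1/2$, it follows that

$$
\mathbb E_{\widehat P_n}f(L^\star/\mu)\le\rho+\nu,\qquad
\nu=C_1|\mu-1|+\big|\mathbb E_{\widehat P_n}f(L^\star)-\mathbb Ef(L^\star)\big|,
$$

for a constant $C_1$. With $\lambda=\nu/(\rho+\nu)$, the ratio $(1-\lambda)L^\star/\mu+\lambda$ is feasible for the empirical problem. Therefore

$$
R_n(x)\ge\mathbb E_{\widehat P_n}[L^\star\ell(x;\xi)]-|\mu-1|-\nu/\rho .
$$

Off that event, $V-V_n\le1\le2|\mu-1|$. In either case,

$$
(V-V_n)_+\le\sup_x\big|\mathbb E_{\widehat P_n}[L^\star\ell(x;\xi)]-\mathbb E[L^\star\ell(x;\xi)]\big|+2|\mu-1|+\nu/\rho .
$$

The right side has expectation $O(n^{-1/2})$ by (4).

The empirical objective is biased downward: $\mathbb ER_n(x)\le R(x)$ for each $x$ (Duchi & Namkoong, 2016, inequality (8)). Thus $\mathbb EV_n\le V$, and $\mathbb E|V_n-V|\le2\,\mathbb E(V-V_n)_+$. $\square$

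The rate $n^{-1/2}$ is sharp. For a Bernoulli($p$) loss that does not depend on $x$, the robust risk is concave in $p$, equals one at $p=1$, and is less than one for small $p$. It therefore has positive slope at small $p$, and its error is at least of order $n^{-1/2}$. The same example shows that for $k\ge2$ a single distribution already attains the rate $n^{-1/2}$ of Duchi & Namkoong (2016). The gain in Theorem 1 is specific to $k<2$.

## 6. Conclusion

For bounded convex Lipschitz losses and $1<k<2$, we have characterized the monotone lower bounds that one distribution can impose on the uniform error of the empirical robust objective. The conjectured rate $n^{-1/k_*}$ can be improved on every fixed problem, but in general only by a logarithmic factor, with critical exponent $2/(d+1)$. The optimal value is learned at rate $n^{-1/2}$ on every such problem.

Our lower bounds concern estimation of the objective and the worst empirical minimizer. They do not bound the excess risk of a particular tie-breaking rule or of other learning procedures. We also leave open the corresponding criterion for uniform convergence under the Kullback–Leibler divergence.
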